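# Identifiability of Memory Kernels at a Fixed Sampling Step for a Class of Anharmonic Generalised Langevin Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a scalar equilibrium generalised Langevin equation when only the position is recorded and the sampling step is fixed. In a harmonic potential, an infinite-dimensional family of memory kernels can produce the same law for the data. We prove that a bounded anharmonic force removes this aliasing. The sampled law then determines the mass, the friction, the potential and the entire memory kernel, with no parametric form or band limit imposed on the kernel. Uniqueness holds among models whose harmonic part has a simple, exponentially decaying slowest mode that does not resonate with the sampling step. The anharmonic force must be regular and have asymptotic means. It must also meet a weak tail condition if the slowest mode does not oscillate. We obtain an estimator that is consistent on compact nonparametric classes under ergodicity, and asymptotically normal at rate $\sqrt n$ on an open dense set of parameters in smooth Prony families. A separate argument identifies Prony kernels in quartic potentials at every sampling step.

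## 1. Introduction

This work concerns the calibration of Langevin models with memory from coarsely sampled positions. Consider the generalised Langevin equation
$$
dq_t=v_t\,dt,\qquad 
m\,dv_t=\Big\{-U'(q_t)-\gamma v_t-\int_0^tK(t-s)v_s\,ds+\eta_t\Big\}dt+\sqrt{2\gamma}\,dB_t. \tag{GLE}
$$
Here $m>0$, $\gamma\ge0$, and the memory kernel $K$ is real, continuous and positive definite. The process $\eta$ is centred, stationary and Gaussian with covariance $K$, and $B$ is a Brownian motion. The system starts in equilibrium: $q_0$ has density proportional to $e^{-U}$, $v_0\sim\mathscr N(0,1/m)$, and $q_0,v_0,\eta,B$ are independent. The thermal energy is set to one, because the law of $q$ depends on the coefficients only through their ratios to it.

We call $\mathfrak m=(U',m,\gamma,K)$ a *model*. The data are $q_0,q_\Delta,\dots,q_{n\Delta}$, with $\Delta>0$ fixed. We ask whether such data determine $\mathfrak m$ as $n\to\infty$, including the behaviour of $K$ on scales shorter than $\Delta$.

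### 1.1. Connection with Degenerate Diffusions

Take $\gamma=0$ and a Prony series $K(t)=\sum_{l=1}^L\kappa_le^{-\mu_l|t|}$, with $L\ge1$ and $\kappa_l,\mu_l>0$. Then (GLE) has the Markovian form
$$
\begin{aligned}
dq_t&=v_t\,dt,\qquad m\,dv_t=\Big\{-U'(q_t)+\sum_ls_{l,t}\Big\}dt,\\
ds_{l,t}&=-(\mu_ls_{l,t}+\kappa_lv_t)\,dt+\sqrt{2\mu_l\kappa_l}\,dB_{l,t},\qquad s_{l,0}\sim\mathscr N(0,\kappa_l).
\end{aligned}\tag{QGLE}
$$
This is the main example of the highly degenerate diffusions of Iguchi, Beskos and Graham (2023). Their limit theorems require all coordinates to be observed and $\Delta\to0$. They name partial observation and low-frequency sampling as directions for further work. When both are present, identifiability is the first question to settle.

### 1.2. Motivating Examples

Iguchi et al. (2023) experiment with $m=1$, $K(t)=4e^{-4|t|}$ and the potentials
$$
U_{\rm HO}(x)=x^2/2,\qquad U_{\rm DW}(x)=x^2/2+\sin(1/4+2x),
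$$
up to a common temperature factor. Our results separate these two models sharply. Suppose $\Delta$ is not a multiple of a resonant value, approximately $3.05$. Then the first model has an infinite-dimensional family of aliases in the class of Section 2, and the second has none. Their protein-folding example, based on Ayaz et al. (2021), combines a quartic potential with a Prony kernel and is treated in Section 3.3.

### 1.3. Related Works and Objectives

Aliasing in linear systems is classical (Phillips, 1973; Hansen and Sargent, 1983). It is usually excluded by confining the frequencies to the Nyquist band (Schlemm and Stelzer, 2012), or by genericity in a fixed parametric family (Ward et al., 2012). Higher-order spectra can detect aliasing in non-Gaussian signals (Hinich and Wolinsky, 1988).

Fully observed reversible Markov processes have no reversible aliases (Hansen and Scheinkman, 1995), and there is a nonparametric theory for them at fixed $\Delta$ (Gobet et al., 2004; Nickl, 2024). Those arguments use the spectrum of an observed transition operator. The sequence $(q_{j\Delta})$ is not Markov, so no such operator is available here.

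For degenerate diffusions, Fukasawa and Ogihara (2020) treat partial observations, and Iguchi and Beskos (2023) weaken the design condition. Both assume $\Delta\to0$.

Memory kernels are commonly extracted from a Volterra equation for correlation functions (Berne and Harp, 1970). Lang and Lu (2024) bound the resulting error in terms of the error in continuous-time correlations, and Tepper et al. (2024) study coarse sampling numerically. The difficulty at fixed $\Delta$ is that the correlations are observed only on a lattice. We are not aware of an earlier nonparametric uniqueness theorem for $K$ in this regime.

Our contributions are as follows.

(i) Under the conditions of Section 2, the sampled law determines the whole model (Theorem 1). The key step is that a family of continuous-time relaxation experiments can be recovered exactly from the lattice law (Proposition 2).

(ii) In the same class, every harmonic model with $\gamma=0$ has an infinite-dimensional family of aliases (Theorem 2). For $\gamma=0$ and an oscillating slowest mode, identifiability is therefore equivalent to anharmonicity.

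(iii) Models with a quartic potential and a Prony kernel of unknown order are identifiable among themselves at every $\Delta$ (Theorem 3).

(iv) A contrast estimator is consistent on compact classes under ergodicity (Theorem 4). It is asymptotically normal on an open dense set in smooth Prony families (Theorem 5).

Section 2 specifies the class of models. Section 3 gives the identifiability results, Section 4 treats estimation, and Section 5 concludes. Proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the supremum norm, $\|\cdot\|_I$ for its restriction to an interval $I$, and $\widehat K$ for the Laplace transform of $K$. For functions on $[0,\infty)$, the symbol $*$ denotes convolution over $[0,t]$. The letter $c$ denotes a positive constant that may change between occurrences.

## 2. The Class of Models

### 2.1. Conditions

**(C1)** $U(x)=Dx^2/2+w(x)$, where $D>0$, $w\in C^3$, and $w',w'',w'''$ are bounded. The limits $f_\pm=\lim_{x\to\pm\infty}w(x)/x$ exist.

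The perturbation $w$ need not be small, and $U$ may have several wells. The relaxation function $C$ of the harmonic part is defined by
$$
m\ddot C+\gamma\dot C+K*\dot C+DC=0,\qquad C(0)=1,\quad\dot C(0)=0. \tag{1}
$$

**(C2)** There are $a\ne0$ and $\lambda=\alpha+i\omega$, with $\alpha>0$, such that, as $t\to\infty$,
$$
C(t)=\operatorname{Re}(ae^{-\lambda t})+o(e^{-\alpha t}),\qquad \dot C(t)=O(e^{-\alpha t}).
$$
Either $\omega=0$ and $a$ is real (a *relaxing* mode), or $\omega\Delta\notin\pi\mathbb Z$ (an *oscillating* mode).

**(C3)** The function $w'$ is not constant. If the mode is relaxing, then for at least one choice of sign $\pm$, one of the following also holds:

(a) $w'$ has no limit at $\pm\infty$;

(b) on some half-line extending to $\pm\infty$, the function $w'-f_\pm$ does not change sign and is not identically zero.

Condition (C2) places no upper bound on $\omega\Delta$, and it restricts only the tail of $C$.

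### 2.2. Examples for (C1) and (C3)

Every smooth non-constant periodic $w'$ satisfies (C1) and (C3)(a). This includes $U_{\rm DW}$. Under (C1), condition (C3)(b) holds whenever $w'$ is non-constant and has finitely many monotone pieces. Examples are a Gaussian barrier, and the free energy $U=-\log\nu$ of any non-trivial finite Gaussian mixture $\nu$ with a common variance.

### 2.3. Examples for (C2)

Set $\chi(z)=mz^2+\gamma z+z\widehat K(z)+D$.

**Proposition 1.**

*(i) Let $K(t)=O(e^{-\alpha't})$. Suppose that the rightmost zeros of $\chi$ in $\operatorname{Re}z>-\alpha'$ have negative real part. Suppose also that they consist of one simple real zero, or of one simple conjugate pair with imaginary parts outside $(\pi/\Delta)\mathbb Z$. Then (C2) holds. It persists under changes of $K$ that are small in the norm $\sup_{t\ge0}e^{\alpha't}|\cdot|$.*

*(ii) For every $D$, $\Delta$ and $L$, model (QGLE) satisfies (C2) on an open set of parameters $(m,\kappa,\mu)$ of full Lebesgue measure.*

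In the examples of Section 1.2, the zeros of $\chi$ solve $z^3+4z^2+5z+4=0$. They are approximately $-2.696$ and $-0.652\pm1.029i$. The slowest mode therefore oscillates, and $\pi/\omega\approx3.05$.

## 3. Identifiability at a Fixed Sampling Step

### 3.1. Main Result

**Theorem 1 (Identifiability).** *Fix $\Delta>0$. Let $\mathfrak m$ satisfy (C1)–(C3), and let $\widetilde{\mathfrak m}$ satisfy (C1)–(C2). If $(q_0,q_\Delta,q_{N\Delta})$ has the same law under both models for every $N\ge2$, then $\widetilde{\mathfrak m}=\mathfrak m$.*

The next proposition contains the mechanism. By a change of units, take $D=\Delta=1$. Let $\mathcal A=\mathbb R\setminus\{0\}$ for a relaxing mode, and $\mathcal A=\mathbb C\setminus\{0\}$ for an oscillating mode. For $\zeta\in\mathcal A$ and $N\ge2$, define real numbers $\xi_0,\xi_1$ by
$$
a(\xi_0+\xi_1e^{\lambda})e^{-\lambda N}=\zeta, \tag{2}
$$
with $\xi_1=0$ in the relaxing case. In the oscillating case the solution is unique, because $e^\lambda\notin\mathbb R$.

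**Proposition 2 (Entrance laws).** *Assume (C1)–(C2) and $D=\Delta=1$. There are probability laws $\pi_\zeta$, $\zeta\in\mathcal A$, such that for every bounded continuous $g$,*
$$
\lim_{N\to\infty}\frac{\mathbb E[e^{\xi_0q_0+\xi_1q_1}g(q_N)]}{\mathbb E[e^{\xi_0q_0+\xi_1q_1}]}=\int g\,d\pi_\zeta. \tag{3}
$$
*The function $F(\zeta)=\int w'\,d\pi_\zeta$ is bounded and continuous, and*
$$
\int x\,\pi_\zeta(dx)=\operatorname{Re}\zeta+\int_0^\infty\dot C(s)\,F(\zeta e^{\lambda s})\,ds. \tag{4}
$$

**Remark 1.** The law $\pi_\zeta$ describes a particle returning from a remote large fluctuation, at the moment when the incoming mode has amplitude $\zeta$. Waiting for any real time $t$ has the same effect as replacing $\zeta$ by $\zeta e^{-\lambda t}$. The size of the fluctuation thus acts as a continuous clock. Equation (4) is a convolution equation for $\dot C$ whose data are supplied by (3). It carries information because the anharmonic force $F$ varies with $\zeta$.

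**Remark 2.** Equation (4) is an analogue of the Berne–Harp equation. The use of extreme values recalls identification at infinity (Chamberlain, 1986), and $\zeta$ plays the part of an isostable coordinate (Mauroy et al., 2013).

### 3.2. Case Study – Aliasing in a Harmonic Potential

**Theorem 2.** *Let $U$ be quadratic, let $\gamma=0$, and assume (C2). To every finitely supported probability vector $p=(p_j)_{j\ge0}$ one can associate a model $(U',m_p,0,K_p)$ that satisfies (C2) and gives the same law to the whole sequence $(q_{j\Delta})_{j\ge0}$. Distinct vectors give distinct models.*

Together with Theorem 1 and Section 2.2, this gives a dichotomy.

**Corollary 1.** *Let $\mathfrak m$ satisfy (C1)–(C2) with $\gamma=0$. Suppose that its slowest mode oscillates, or that $w'$ is periodic or has finitely many monotone pieces. Then the sampled law identifies $\mathfrak m$ among models satisfying (C1)–(C2) if and only if $U$ is not quadratic.*

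### 3.3. Case Study – Quartic Potentials

Quartic potentials violate (C1). For these, the turning points of large oscillations reveal the values $K(N\Delta)$. This suffices for Prony kernels and needs no condition on resonances.

**Theorem 3.** *Consider models (QGLE) in which $U$ is a polynomial of degree four with positive leading coefficient and $L$ is arbitrary. For every $\Delta>0$, the laws of $(q_0,q_{N\Delta})$, $N\ge1$, determine $(U',m,K)$ among these models.*

## 4. Estimation

### 4.1. Contrast Estimator

For $u\in\mathbb R^3$ and $N\ge2$, define
$$
\varphi_{\mathfrak m,N}(u)=\mathbb E_{\mathfrak m}\,e^{iu\cdot(q_0,q_\Delta,q_{N\Delta})},\qquad
\widehat\varphi_{n,N}(u)=\frac1{n-N+1}\sum_{j=0}^{n-N}e^{iu\cdot(q_{j\Delta},q_{(j+1)\Delta},q_{(j+N)\Delta})},
$$
with the convention $\widehat\varphi_{n,N}=0$ for $N>n/2$. We regard $\varphi_{\mathfrak m}$ and $\widehat\varphi_n$ as elements of the real Hilbert space $\mathbb H$ with norm
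$$
\|\varphi\|_{\mathbb H}^2=\sum_{N\ge2}e^{-N^2}\int_{\mathbb R^3}|\varphi_N(u)|^2e^{-|u|^2}du.
$$
Contrasts based on empirical characteristic functions are standard; see Feuerverger (1990).

We say that models converge if $(D,m,\gamma)$ converge and $(w',K)$ converge locally uniformly. Let $\mathcal M$ be a compact set of models satisfying (C1)–(C2), on which $\|w'\|$ and $\|w''\|$ are bounded. The set may be infinite-dimensional. Define
$$
\widehat{\mathfrak m}_n\in\operatorname*{argmin}_{\mathfrak m\in\mathcal M}\|\widehat\varphi_n-\varphi_{\mathfrak m}\|_{\mathbb H}.
$$

### 4.2. Asymptotic Results

**Theorem 4 (Consistency).** *Fix $\Delta>0$. Suppose that the true model $\mathfrak m^\dagger\in\mathcal M$ satisfies (C3), and that its sampled sequence is stationary and ergodic. Then $\widehat{\mathfrak m}_n\to\mathfrak m^\dagger$ almost surely. In particular, $\widehat K_n\to K^\dagger$ uniformly on bounded intervals, where $\widehat K_n$ denotes the estimated kernel.*

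For the parametric result we use one more condition.

**(C4)** $\mathcal M=\{\mathfrak m_\theta:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^d$ is compact and $\theta\mapsto\mathfrak m_\theta$ is one-to-one. Each model has the form (QGLE), with a common $L$, and satisfies (C1)–(C3). On a neighbourhood of $\Theta$, the coefficients $D,m,\kappa_l,\mu_l$ are smooth and positive, and $w'$ is smooth and bounded with bounded derivatives in $(x,\theta)$.

**Theorem 5 (Asymptotic Normality).** *Fix $\Delta>0$ and assume (C4). Then $\widehat\theta_n\to\theta^\dagger$ almost surely for every $\theta^\dagger\in\Theta$. The matrix $J(\theta)=(\partial_\theta\varphi_\theta)^*\partial_\theta\varphi_\theta$ is invertible on an open dense subset of the interior of $\Theta$. For $\theta^\dagger$ in this subset,*
$$
\sqrt n\,(\widehat\theta_n-\theta^\dagger)\xrightarrow{\ \mathcal L\ }\mathscr N(0,J^{-1}VJ^{-1}),
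$$
*where $J=J(\theta^\dagger)$ and $V=\lim_n n\operatorname{Var}\{(\partial_\theta\varphi_{\theta^\dagger})^*\widehat\varphi_n\}$.*

## 5. Conclusions and Future Directions

Under (C1)–(C3), a fixed sampling step does not limit the time scales on which memory can be identified. In a harmonic potential it does.

Several questions remain open. Theorem 1 imposes (C2) on both models, so it says nothing about resonant or power-law alternatives. For a relaxing mode, it omits forces that converge at both ends while crossing their limits infinitely often. For quartic potentials we have treated only Prony kernels.

We have also proved no nonparametric rate. Since the argument uses rare fluctuations, we expect such rates to be slow. Theorem 5 makes no claim of efficiency, and the behaviour of likelihood estimators in this regime is a natural next problem.

# Appendix

## A. Preliminaries

### A.1. Notation

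In Appendices A, C.1, C.2 and D.1 we assume (C1)–(C2) and take $D=\Delta=1$. Extend $C$ evenly to $\mathbb R$, and put
$$
k=\dot C\,\mathbf 1_{[0,\infty)},\qquad \bar r=\|w'\|\,\|k\|_{L^1},\qquad \varpi(\delta)=\sup_{|h|\le\delta}\|k(\cdot+h)-k\|_{L^1}.
$$
The function $k$ is integrable, bounded and uniformly continuous.

Let $\mathcal E$ be the set of functions $r$ on $\mathbb R$ with $\|r\|\le\bar r$ and $|r_t-r_s|\le\|w'\|\varpi(|t-s|)$. This set is convex, shift-invariant, and compact for locally uniform convergence. It contains $\int k(\cdot-s)g(s)\,ds$ whenever $\|g\|\le\|w'\|$.

For $\zeta\in\mathcal A$, write $\phi_\zeta(t)=\operatorname{Re}(\zeta e^{-\lambda t})$. For a continuous path $y$, let $r[y]\in\mathcal E$ be the unique solution of
$$
r_t=\int_0^tk(t-s)\,w'(y_s+r_s)\,ds,\qquad t\ge0,
$$
extended by zero to $t<0$.

### A.2. Auxiliary Results

**Lemma 1.** *There is a centred stationary Gaussian process $Z$ on $\mathbb R$ with $C^1$ paths, covariance $C$ and $\mathbb E\dot Z_t^2=1/m$. Denote its law by $\mathbb W$. The solution $q$ of (GLE) has the law of $Z+r[Z]$ under the probability measure proportional to $e^{-w(Z_0)}\mathbb W$.*

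*Proof.* The first part is the classical fluctuation–dissipation computation (Kubo, 1966). Put $G=-\dot C$. By (1),
$$
m\dot G+\gamma G+K*G=C,\qquad G(0)=0,\quad\dot G(0)=1/m. \tag{5}
$$
Differentiating (5) shows that $G$ is the Green function of the harmonic equation. The solution of (GLE) with $w=0$ is therefore
$$
Z_t=Z_0C(t)+mv_0G(t)+\int_0^tG(t-s)\,(\eta_s\,ds+\sqrt{2\gamma}\,dB_s).
$$
For $s\le t$, its covariance is
$$
C(t)C(s)+mG(t)G(s)+\int_0^t\!\!\int_0^sG(u)G(u')K(t-s-u+u')\,du'du+2\gamma\int_0^sG(t-s+u)G(u)\,du.
$$
By (5), the derivative of this expression in the direction $(1,1)$ is zero. It thus equals its value at $(t-s,0)$, which is $C(t-s)$. So $Z$ is stationary and extends to $\mathbb R$.

Adding the force $-w'(q)$ adds $-G*w'(q)$ to the solution. The weight $e^{-w(Z_0)}$ gives $q_0$ its Gibbs law and leaves the other inputs unchanged. ∎

**Lemma 2.** *Let $g$ be bounded and Lipschitz, with a primitive $g_1(x)=o(|x|)$. Let $\zeta_n\in\mathcal A$ satisfy $R_n=|\zeta_n|\to\infty$. Let $z^n\in C^1[-T,0]$ satisfy $|z^n_0|+\int_{-T}^0|\dot z^n|=o(R_n)$. Then*
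$$
\sup_{r\in\mathcal E}\ \sup_{I}\Big|\int_Ig(\phi_{\zeta_n}(t)+z^n_t+r_t)\,dt\Big|\to0,
$$
*where $I$ ranges over the subintervals of $[-T,0]$.*

*Proof.* Passing to subsequences, assume $\zeta_n/R_n\to\zeta$. Absorb $\phi_{\zeta_n}-R_n\phi_\zeta$ into $z^n$.

Fix $\varepsilon>0$. The function $\dot\phi_\zeta$ has finitely many zeros in $[-T,0]$. Remove neighbourhoods of these zeros with total length $\varepsilon$. Divide the remainder into finitely many intervals on which every $r\in\mathcal E$ oscillates by at most $\varepsilon$. At a total cost $c\varepsilon$, we may replace $r$ by a constant $r_*$ on each interval.

With $y=R_n\phi_\zeta+z^n+r_*$, we have on such an interval
$$
g(y)=\frac1{R_n\dot\phi_\zeta}\Big\{\frac d{dt}g_1(y)-g(y)\dot z^n\Big\}.
$$
Here $\sup|g_1(y)|=o(R_n)$. Integration by parts shows that the integral over any subinterval tends to zero, uniformly in the subinterval and in $r_*$. ∎

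Let $\Omega_0$ be the shift-invariant set of $C^1$ paths with $|z_t|+\int_{t-1}^t|\dot z|=O(t^2)$ as $t\to-\infty$. Markov's inequality and the Borel–Cantelli lemma give $\mathbb W(\Omega_0)=1$.

**Lemma 3.** *For $z\in\Omega_0$ and $\zeta\in\mathcal A$, the equation*
$$
r_t=\int_{-\infty}^tk(t-s)\,w'(\phi_\zeta(s)+z_s+r_s)\,ds,\qquad t\in\mathbb R, \tag{6}
$$
*has a unique bounded solution $r^\zeta[z]$. Moreover, let $y^n\to\phi_\zeta+z$ locally uniformly, let $T_n\in(0,\infty]$ tend to infinity, and let $r^n$ be bounded solutions of*
$$
r^n_t=\int_{s>-T_n}k(t-s)\,w'(y^n_s+r^n_s)\,ds.
$$
*Then $r^n\to r^\zeta[z]$ locally uniformly.*

*Proof.* The $r^n$ lie in the compact set $\mathcal E$, and every limit point solves (6) by dominated convergence. Taking $y^n=\phi_\zeta+z$ and $T_n=n$ gives existence. The convergence statement will follow from uniqueness.

Let $r,r'$ solve (6), and put $d=r-r'$. Then
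$$
d_t=\int k(t-s)\,b_sd_s\,ds,\qquad b_s=\int_0^1w''(\phi_\zeta(s)+z_s+r'_s+\vartheta d_s)\,d\vartheta.
$$
Apply Lemma 2 with $g=w''$, amplitudes $\zeta e^{-\lambda t}$ and paths $z_{t+\cdot}$, where $t\to-\infty$. This gives
$$
\varepsilon(T):=\sup\Big\{\Big|\int_Ib\Big|:\ I\subset(-\infty,T]\text{ an interval},\ |I|\le1\Big\}\to0\qquad(T\to-\infty).
$$
Put $S(T)=\sup_{t\le T}|d_t|$. For $t,t'\le T$ we have $|d_t-d_{t'}|\le\|w''\|\varpi(|t-t'|)S(T)$.

For $t\le T$, divide $[t-A,t]$ into $A/\delta$ intervals of length $\delta\le1$, and freeze $k(t-s)d_s$ on each. If $\varpi_0$ is the modulus of continuity of $k$, we obtain
$$
|d_t|\le c\,S(T)\Big\{\int_A^\infty|k|+A\varpi_0(\delta)+A\varpi(\delta)+\frac A\delta\,\varepsilon(T)\Big\}.
$$
Choose $A$ large, then $\delta$ small, then $T$ sufficiently negative. This yields $S(T)\le S(T)/2$, so $d=0$ on $(-\infty,T]$. Gronwall's lemma gives $d=0$ on $\mathbb R$. ∎

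We use the following fact (Rudin, 1991, Theorem 9.3). If $h\in L^1(\mathbb R)$, $f\in L^\infty(\mathbb R)$ and their convolution vanishes, then the Fourier transform of $f$ is supported in the zero set of the Fourier transform of $h$. In particular, Gaussian smoothing is injective on bounded functions.

**Lemma 4.** *Let $h\not\equiv0$ be continuous with $|h(s)|\le ce^{-\alpha|s|}$. Let $f$ be bounded and continuous, with $\int h(s)f(u+s)\,ds=0$ for all $u$. If $f(\cdot+T)$ converges weak-$*$ to a constant as $T\to\infty$, then $f$ equals that constant.*

*Proof.* The limiting constant solves the same equation, so we may subtract it. The Fourier transform of $h$ is analytic near $\mathbb R$, so that of $f$ has discrete support.

Convolve $f$ with a Schwartz function whose Fourier transform has compact support. The result is bounded and has finite spectrum, so it is a trigonometric polynomial. It tends to zero at $+\infty$, and hence vanishes. Since the Schwartz function was arbitrary, $f=0$. ∎

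## B. Proof of Proposition 1

(i) By (1), the Laplace transform of $\dot C$ is $-D/\chi$. On any half-plane $\operatorname{Re}z\ge-\alpha''>-\alpha'$, the function $\widehat K$ is bounded. There $|\chi(z)|\ge m|z|^2/2$ for large $|z|$, so $\chi$ has finitely many zeros.

Let $-\alpha$ be the real part of the rightmost zeros, and take $\alpha''$ slightly larger than $\alpha$. Moving the inversion contour to $\operatorname{Re}z=-\alpha''$ gives
$$
\dot C(t)=-\operatorname{Re}(\lambda ae^{-\lambda t})+O(e^{-\alpha''t}),\qquad a\ne0.
$$
Also $C(\infty)=1-D/\chi(0)=0$. Integration gives (C2). Persistence follows from Rouché's theorem.

(ii) For $\operatorname{Re}z\ge0$ and $z\ne0$, the quotient $\chi(z)/z$ has positive real part. Moreover $\chi(0)>0$, and $\chi(z)\to-\infty$ as $z\downarrow-\min_l\mu_l$. The rightmost zeros therefore have real part in $(-\min_l\mu_l,0)$.

For distinct $\mu_l$, the zeros of $\chi$ are the roots of
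$$
P(z)=\Big(z^2+\frac Dm\Big)\prod_l(z+\mu_l)+z\sum_l\frac{\kappa_l}m\prod_{j\ne l}(z+\mu_j).
$$
The map from $(D/m,\kappa/m,\mu)$ to the coefficients of this monic polynomial is a submersion. Indeed, the derivatives in $\kappa/m$ span $z,\dots,z^L$. The derivative in $D/m$ has degree $L$ and a non-zero constant term, and the derivative in $\mu_1$ has degree $L+1$.

Polynomials with a multiple root form a null set. Elsewhere, the real roots and the real and imaginary parts of the conjugate pairs are local coordinates. In these coordinates, ties and resonances lie on a locally finite union of hyperplanes. Part (i) applies outside them. ∎

## C. Proof of Main Results

### C.1. Proof of Proposition 2

Under $\mathbb W$, define $q^\zeta=\phi_\zeta+Z+r^\zeta[Z]$, and let $\pi_\zeta$ be the law of $q_0^\zeta$. Lemma 3 gives measurability in $Z$ and continuity in $\zeta$. Thus $F$ is continuous.

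By uniqueness in Lemma 3 and stationarity of $Z$, the variable $q^\zeta_t$ has law $\pi_{\zeta e^{-\lambda t}}$ for every real $t$. Taking expectations in (6) at $t=0$ proves (4). It remains to prove (3).

*The tilted law.* Put $R=e^{\alpha N}$, so that $|\xi_0|+|\xi_1|\le cR$. Let $\psi_N(t)=\xi_0C(t)+\xi_1C(t-1)$. By (C2) and (2),
$$
\psi_N(N+\cdot)\to\phi_\zeta\quad\text{locally uniformly}. \tag{7}
$$
Apply Lemma 1 and the Cameron–Martin formula. Under the tilt in (3), $q$ has the law of $\psi_N+z+r[\psi_N+z]$, where $z$ has law
$$
\mathbb W_N\propto e^{H_N}\mathbb W,\qquad H_N(z)=\xi_1r_1[\psi_N+z]-w(\psi_N(0)+z_0).
$$
Gronwall's lemma on $[0,1]$ gives the first bound below. The second follows from $|H_N(z)-H_N(0)|\le cR+c|z_0|$:
$$
|H_N(z)-H_N(z')|\le cR\,\|z-z'\|_{[0,1]},\qquad \Big\|\frac{d\mathbb W_N}{d\mathbb W}\Big\|_{L^2(\mathbb W)}\le e^{cR}. \tag{8}
$$
We claim that under $\mathbb W_N$ the shifted path $z_{N+\cdot}$ converges in law to $\mathbb W$ in $C(\mathbb R)$.

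*Finite-dimensional laws.* For a finite sum $\ell(z)=\sum_j\vartheta_jz_{t_j}$, put
$$
h_\ell=\sum_j\vartheta_jC(\cdot-t_j),\qquad\sigma_\ell^2=\operatorname{Var}_{\mathbb W}\ell,\qquad\Lambda_N(\ell)=\log\mathbb W_N(e^\ell)-\tfrac12\sigma_\ell^2.
$$
The Cameron–Martin formula gives $\Lambda_N(\ell)=\log\mathbb W_N(e^{H_N(\cdot+h_\ell)-H_N})$. Hence, by (8),
$$
|\Lambda_N(\ell)-\Lambda_N(\ell')|\le cR\,\|h_\ell-h_{\ell'}\|_{[0,1]}. \tag{9}
$$
For a fixed $\ell'$, Jensen's inequality, the Cauchy–Schwarz inequality and (8) give
$$
\mathbb W_N(e^{\pm\ell'/R})\le\big\{\mathbb W_N(e^{\pm\sqrt R\,\ell'})\big\}^{R^{-3/2}}\le\exp\{(c+\sigma^2_{\ell'})R^{-1/2}\}.
$$
The product of the two left-hand sides is at least one. Therefore
$$
\Lambda_N(\ell'/R)\to0. \tag{10}
$$

Now fix $\ell$ and set $\ell_N(z)=\ell(z_{N+\cdot})$. By (C2), the functions $e^{\alpha N}h_{\ell_N}$ are bounded in $C^1[0,1]$. For each $\varepsilon>0$, finitely many of them therefore form an $\varepsilon$-net for the whole sequence in $C[0,1]$. Each member of the net has the form $h_{\ell'}$, with $\ell'=e^{\alpha M}\ell_M$ for a fixed $M$. By (9),
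$$
|\Lambda_N(\ell_N)|\le c\varepsilon+\max_{\ell'}|\Lambda_N(\ell'/R)|.
$$
Together with (10), this proves $\Lambda_N(\ell_N)\to0$. The moment generating functions of the finite-dimensional laws thus converge to those of $\mathbb W$.

*Tightness.* Take $\ell=\pm(z_t-z_s)/(t-s)$, with $s<t$ in $[-T,T]$. Then $\sigma_\ell^2\le1/m$, and (C2) gives $R\|h_{\ell_N}\|_{[0,1]}\le c_T$. Inequality (9) with $\ell'=0$ bounds $\mathbb W_N(e^{\ell_N})$ uniformly. It follows that
$$
\mathbb W_N\big(|z_{N+t}-z_{N+s}|^2\big)\le c_T|t-s|^2.
$$
Kolmogorov's criterion proves the claim.

By Skorokhod's representation, we may take the convergence in the claim to be almost sure. Use (7) and Lemma 3 with $T_N=N$. The position at time $N$ then converges to $q_0^\zeta$, which proves (3). ∎

### C.2. Proof of Theorem 1 – Identifiability

The law of $q_0$ determines $U'$, and hence $D$ and $w'$. We may therefore take $D=\Delta=1$ in both models.

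It suffices to prove $C=\widetilde C$. Indeed, $m=-1/\ddot C(0)$, and the Laplace transform of (1) then determines $\gamma+\widehat K$. Since $\widehat K(z)\to0$ as $z\to\infty$, both $\gamma$ and $K$ are determined.

The proof has four steps. We show that the models share their entrance laws, and we describe $F$ at large amplitude. We then show that $C\ne\widetilde C$ makes $F$ locally constant, and that this contradicts (C3).

**Step 1.** Lemma 1 gives $|\mathbb E[q_N\mid q_0=x]-xC(N)|\le\bar r$. Hence $C(N)=\widetilde C(N)$ for all $N$. By (C2),
$$
e^{\alpha N}C(N)=\operatorname{Re}(ae^{-i\omega N})+o(1),
$$
and the leading term is a non-zero trigonometric polynomial in $N$. Thus $\widetilde\alpha=\alpha$.

Cesàro averages against $e^{i\vartheta N}$ show that the two modes have the same type. They also show that, after conjugating $(\widetilde a,\widetilde\lambda)$ if necessary, $\widetilde a=a$ and $e^{\widetilde\lambda}=e^\lambda$. The numbers in (2) are therefore the same in both models. By (3), so are the laws $\pi_\zeta$. Equation (4) gives
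$$
\int_0^\infty\dot C(s)F(\zeta e^{\lambda s})\,ds=\int_0^\infty\dot{\widetilde C}(s)F(\zeta e^{\widetilde\lambda s})\,ds,\qquad\zeta\in\mathcal A. \tag{11}
$$

**Step 2.** Put $\bar f(x)=\mathbb E\,w'(x+Z_0)$, and let $f_*(x)=f_\pm$ for $\pm x>0$. Suppose $|\zeta_n|\to\infty$ and $\zeta_n/|\zeta_n|\to\varsigma$. We claim that
$$
F(\zeta_n)-\bar f(\operatorname{Re}\zeta_n+\rho_\varsigma)\to0,\qquad\rho_\varsigma=\int_0^\infty\dot C(s)f_*(\phi_\varsigma(-s))\,ds. \tag{12}
$$
Let $h$ be Lipschitz and equal to $f_*$ outside $[-1,1]$. By (C1), Lemma 2 applies to $w'-h$. Thus, almost surely, $(w'-h)(q^{\zeta_n})\to0$ weak-$*$ on $(-\infty,0]$. Also $h(q^{\zeta_n}_s)\to f_*(\phi_\varsigma(s))$ outside the discrete zero set of $\phi_\varsigma$. By (6), $r_0^{\zeta_n}\to\rho_\varsigma$ almost surely, and (12) follows.

The function $\bar f$ has a primitive equal to $f_\pm x+o(|x|)$ at $\pm\infty$. Integrate (12) over a bounded interval of values of $\log|\zeta|$, and integrate by parts. For $|\varsigma|=1$ and $\operatorname{Re}\varsigma\ne0$, this gives
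$$
F(\varsigma e^{\alpha(\cdot+T)})\to f_*(\operatorname{Re}\varsigma)\quad\text{weak-}*\text{ as }T\to\infty. \tag{13}
$$

**Step 3.** Assume from now on that $C\ne\widetilde C$.

For a relaxing mode, $\lambda=\widetilde\lambda=\alpha$. Apply Lemma 4 to $u\mapsto F(\pm e^{\alpha u})$, using (11) and (13). We obtain
$$
F(\pm R)=f_\pm\qquad\text{for all }R>0. \tag{14}
$$

For an oscillating mode, define
$$
F_j(u)=\frac1{2\pi}\int_0^{2\pi}F(e^{\alpha u+i\vartheta})e^{-ij\vartheta}\,d\vartheta,\qquad j\in\mathbb Z.
$$
Equation (11) becomes
$$
\int_0^\infty h_j(s)F_j(u+s)\,ds=0,\qquad h_j(s)=\dot C(s)e^{ij\omega s}-\dot{\widetilde C}(s)e^{ij\widetilde\omega s}.
$$
No $h_j$ vanishes identically. Both $\dot C$ and $\dot{\widetilde C}$ are negative just to the right of zero, so $h_j\equiv0$ would force $j\omega=j\widetilde\omega$, and then $C=\widetilde C$.

By (13), dominated convergence and Lemma 4, each $F_j$ is constant and equals the $j$th Fourier coefficient of $f_*(\cos\vartheta)$. Since $F$ is continuous,
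$$
f_+=f_-\qquad\text{and}\qquad F\equiv f_+. \tag{15}
$$

**Step 4.** For an oscillating mode, use (12) with $\zeta_n=x+in$. By (15), $\bar f(x+\rho_i)=f_+$ for every real $x$. Gaussian smoothing is injective, so $w'$ is constant. This contradicts (C3).

For a relaxing mode, replace $q$ by $-q$ if necessary, so that (C3) holds at $+\infty$. By (12) and (14), $\bar f(x)\to f_+$ as $x\to\infty$. The translates $w'(x+\cdot)$ are relatively compact for locally uniform convergence. Each limit point as $x\to\infty$ has Gaussian smoothing $f_+$, and therefore equals $f_+$. Thus $w'(x)\to f_+$, which excludes (C3)(a).

Suppose that (C3)(b) holds. Assume that $w'-f_+\ge0$ on $[x_0,\infty)$; the opposite sign is treated identically. Choose $x_1\ge x_0$ and $\varepsilon,\delta>0$ such that $w'-f_+\ge\delta$ on $I=[x_1,x_1+5\varepsilon]$. Then
$$
F(R)-f_+\ge\delta\,\mathbb P(q_0^R\in I)-2\|w'\|\,\mathbb P(q_0^R<x_0). \tag{16}
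$$
We show that the second probability is negligible compared with the first.

Write $Z_t=Z_0C(t)+Z_t^\perp$ and $Y=R+Z_0$. The variable $Y\sim\mathscr N(R,1)$ is independent of $Z^\perp$, and
$$
q^R_t=R\{e^{-\alpha t}-C(t)\}+YC(t)+Z_t^\perp+r_t^R,\qquad q_0^R=Y+r_0^R.
$$
Choose $0<\tau<T$ such that $4\|w'\|\int_{(0,\tau)\cup(T,\infty)}|\dot C|\le\varepsilon$. Since $|C|\le1$, we have $e^{-\alpha t}-C(t)\ge e^{\alpha\tau}-1=:2\beta$ on $[-T,-\tau]$. Let
$$
\mathcal G=\{\|Z^\perp\|_{[-T,0]}\le\beta R\},\qquad y_*=|x_0|+|x_1|+\bar r+5\varepsilon.
$$
Fernique's theorem gives $\mathbb P(\mathcal G^c)\le ce^{-R^2/c}$.

On $\mathcal G\cap\{|Y|\le y_*\}$, the path exceeds $\beta R-c$ throughout $[-T,-\tau]$. Since $w'\to f_+$, it follows that, on this event and for large $R$,
$$
|r_0^R-\rho|\le\varepsilon,\qquad\rho:=f_+\int_0^\infty\dot C.
$$
Note that $|\rho|\le\bar r$. If $\mathsf n$ is the standard normal density, then for large $R$,
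$$
\mathbb P(q_0^R\in I)\ge\tfrac12\mathbb P\big(Y+\rho\in[x_1+3\varepsilon,x_1+4\varepsilon]\big)\ge\tfrac\varepsilon2\,\mathsf n(R+\rho-x_1-3\varepsilon).
$$
On the other hand,
$$
\begin{aligned}
\mathbb P(q_0^R<x_0)&\le\mathbb P(Y<x_0-\rho+\varepsilon)+\mathbb P(Y<x_0+\bar r)\,\mathbb P(\mathcal G^c)\\
&\le\mathsf n(R+\rho-x_0-\varepsilon)+ce^{-R^2/c}\,\mathsf n(R-x_0-\bar r).
\end{aligned}
$$
The ratio of the second bound to the first is $O(e^{-2\varepsilon R})$. By (16), $F(R)>f_+$ for large $R$, which contradicts (14). Hence $C=\widetilde C$. ∎

### C.3. Proof of Theorem 4 – Consistency

The map $\mathfrak m\mapsto\varphi_{\mathfrak m}$ is continuous on $\mathcal M$. To see this, take a convergent sequence of models. The Gibbs laws converge, because they have uniformly Gaussian tails. The Gaussian processes $\int_0^\cdot\eta$ are tight and their covariances converge, so they converge in law. Skorokhod's representation and Gronwall's lemma then give convergence in law of $q$ on bounded intervals. Dominated convergence gives convergence in $\mathbb H$.

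The ergodic theorem and dominated convergence give $\widehat\varphi_n\to\varphi_{\mathfrak m^\dagger}$ in $\mathbb H$ almost surely. By the definition of the estimator,
$$
\|\varphi_{\widehat{\mathfrak m}_n}-\varphi_{\mathfrak m^\dagger}\|_{\mathbb H}\le2\|\widehat\varphi_n-\varphi_{\mathfrak m^\dagger}\|_{\mathbb H}. \tag{17}
$$
Every limit point of $\widehat{\mathfrak m}_n$ therefore gives the triples $(q_0,q_\Delta,q_{N\Delta})$ the same laws as $\mathfrak m^\dagger$. By Theorem 1, it equals $\mathfrak m^\dagger$. ∎

### C.4. Proof of Theorem 5 – Asymptotic Normality

*Mixing.* The initial law of (QGLE) is its invariant Gibbs law. We use Theorem 2.5 of Mattingly et al. (2002); see also Leimkuhler and Sachs (2018). It gives geometric convergence in $\mathcal V$-weighted total variation under three hypotheses:

1. There is a coercive $\mathcal V\ge1$ with $\mathcal L\mathcal V\le c-\mathcal V/c$, where $\mathcal L$ is the generator.
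2. The transition densities are jointly continuous.
3. Every neighbourhood of some point is reached with positive probability, at a common time, from every starting point.

The linear part of the drift has eigenvalues in the open left half-plane, by Appendix B, and the remainder is bounded. A quadratic $\mathcal V$ therefore satisfies the first hypothesis. The second follows from Hörmander's theorem, since the directions $\partial_{s_l}$ and their successive brackets with the drift span the state space.

For the third, any two states can be joined in any positive time by a controlled path. Choose a smooth $q$ with the prescribed values of $q,\dot q,\ddot q$ at both ends, and divide $m\ddot q+U'(q)$ among the directly controlled variables $s_l$ with their prescribed end values. The support theorem then applies.

The sampled sequence is thus stationary and geometrically strongly mixing. Theorem 4 gives consistency.

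*Rank.* Represent $v_0$ and $s_{l,0}$ as scaled standard normal variables. Given $q_0=x$, the solution is pathwise $C^1$ in $\theta$. Gronwall's lemma gives $\mathbb E\sup_\theta|\partial_\theta q_t|\le c(1+|x|)e^{ct}$. The score of the Gibbs density of $q_0$ is $O(1+x^2)$. Hence $\partial_\theta\varphi_{\theta,N}(u)$ is continuous in $\theta$ and bounded by $c(1+|u|)e^{cN}$. It follows that $\theta\mapsto\varphi_\theta\in\mathbb H$ is $C^1$. By Theorem 1, this map is one-to-one.

Suppose its derivative had rank less than $d$ throughout an open set. On a smaller open set the rank would be constant, so the kernel would contain a continuous non-vanishing vector field. Peano's theorem would give a non-constant curve along which $\varphi_\theta$ is constant. This is impossible, so $J$ is invertible on an open dense set.

*Limit law.* The mixing property gives
$$
\mathbb E|\widehat\varphi_{n,N}(u)-\varphi_{\theta^\dagger,N}(u)|^2\le cN/n \tag{18}
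$$
for $N\le n/2$, and the bound is trivial for $N>n/2$. Thus $\|\widehat\varphi_n-\varphi_{\theta^\dagger}\|_{\mathbb H}=O_{\mathbb P}(n^{-1/2})$. By (17) and the invertibility of $J$, we have $\widehat\theta_n-\theta^\dagger=O_{\mathbb P}(n^{-1/2})$. The first-order condition then gives
$$
\sqrt n\,(\widehat\theta_n-\theta^\dagger)=J^{-1}(\partial_\theta\varphi_{\theta^\dagger})^*\sqrt n\,(\widehat\varphi_n-\varphi_{\theta^\dagger})+o_{\mathbb P}(1).
$$
By (18), the lags $N>N_0$ contribute a second moment of at most $c\sum_{N>N_0}Ne^{-N^2}$, uniformly in $n$. The remaining lags give, up to $O(n^{-1/2})$, a normalised sum of a bounded centred stationary sequence with summable mixing coefficients. Such a sum has a convergent variance and a Gaussian limit (Ibragimov, 1962). Letting $N_0\to\infty$ completes the proof. ∎

## D. Proofs for the Case Studies

### D.1. Proof of Theorem 2

By Lemma 1, $q$ is a translate of $Z$. Its sampled law therefore depends only on $U$ and the values $C(j)$, $j\in\mathbb Z$. Let $S\ge0$ be the Fourier transform of $C$. Since $\gamma=0$, the process $Z$ is twice differentiable in mean square, and $\int u^4S(u)\,du<\infty$.

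*Aliased correlations.* Let $h$ be the real even function with Fourier transform
$$
H(u)=(u^2+\lambda^2)(u^2+\bar\lambda^2)e^{-u^2}.
$$
On the real line, $H$ is non-negative and bounded. The function $h$ is a polynomial times a Gaussian, and $\int h(s)e^{\lambda s}ds=0$.

Put $g(t)=\int h(s)C(t-s)\,ds$. Then $g(0)>0$. By (C2) and dominated convergence, $g=o(e^{-\alpha t})$ and $\dot g=O(e^{-\alpha t})$. With $\varepsilon=1/\|H\|$, define
$$
C_p(t)=C(t)+\varepsilon g(t)\Big\{\sum_jp_j\cos(2\pi jt)-1\Big\}.
$$
This function agrees with $C$ on $\mathbb Z$ and has the asymptotics in (C2). Distinct $p$ give distinct $C_p$. The Fourier transform of $C_p$ is $(1-\varepsilon H)S$ plus a non-negative combination of translates of $HS$. Hence $C_p$ is a correlation function whose spectral measure $\varrho$ has a finite fourth moment.

*Realisation.* We apply the projection of Mori (1965). Work in the real Hilbert space of $f\in L^2(\varrho)$ with $f(-u)=\overline{f(u)}$. Let $A$ be multiplication by $iu$, and set
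$$
m_p=\Big(\int u^2d\varrho\Big)^{-1},\qquad e_0=1,\qquad e_1=\sqrt{m_p}\,iu,\qquad f=1-m_pu^2.
$$
The vectors $e_0,e_1$ are orthonormal and orthogonal to $f$. They satisfy $Ae_0=e_1/\sqrt{m_p}$ and $Ae_1=(f-e_0)/\sqrt{m_p}$.

Let $A_\perp$ be the compression of $A$ to $\{e_0,e_1\}^\perp$. It is skew-adjoint, because $0\oplus A_\perp$ differs from $A$ by a bounded skew operator of finite rank. Thus $K_p(t)=\langle f,e^{tA_\perp}f\rangle$ is real, continuous and positive definite.

Write $e^{tA}e_0=C_p(t)e_0+x(t)e_1+y(t)$, with $y\perp e_0,e_1$. Then
$$
x=-\sqrt{m_p}\,\dot C_p,\qquad\sqrt{m_p}\,\dot x=C_p-\langle f,y\rangle,\qquad\dot y=A_\perp y-\dot C_pf.
$$
Since $y(0)=0$, we get $\langle f,y\rangle=-K_p*\dot C_p$. Hence $C_p$ solves (1) with coefficients $(m_p,0,K_p)$. ∎

### D.2. Proof of Theorem 3

The law of $q_0$ determines $U'$. After a translation, $U(x)=bx^4$ plus a polynomial of degree at most two. Fix $t=N\Delta$. Let $q^x$ be the solution with $q_0=x$, using the same $v_0$ and noise for all $x$. By continuity in $x$, the data determine the law of $q_t^x$ for every $x$. We usually omit the superscript.

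Solving for $s_l$ gives
$$
s_{l,\tau}=\kappa_l\Big\{xe^{-\mu_l\tau}-q_\tau+\mu_l\int_0^\tau e^{-\mu_l(\tau-u)}q_u\,du\Big\}+\eta_{l,\tau}, \tag{19}
$$
where the $\eta_l$ are stationary Ornstein–Uhlenbeck processes. Take $x\in[R,2R]$ with $R\to\infty$, and let
$$
\mathcal G=\Big\{|v_0|+\sum_l\|\eta_l\|_{[0,t]}\le R^{3/4}\Big\}.
$$
Then $\mathbb P(\mathcal G^c)\le ce^{-R^{3/2}/c}$. All estimates below are uniform in $x\in[R,2R]$ and $\tau\in[0,t]$.

*Amplitude and phase.* Let $\operatorname{cl}$ solve $\operatorname{cl}''=-2\operatorname{cl}^3$, with $\operatorname{cl}(0)=1$ and $\operatorname{cl}'(0)=0$. This function is periodic with mean zero. Denote the mean of its square by $\sigma$. With $\Omega=\sqrt{2b/m}$, write
$$
q=A\operatorname{cl}(\vartheta),\qquad v=\Omega A^2\operatorname{cl}'(\vartheta),\qquad\text{so that}\quad bA^4=\tfrac m2v^2+bq^4.
$$
In terms of the residual force $\Phi=m\dot v+4bq^3$,
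$$
\dot A=\frac{\Omega\operatorname{cl}'(\vartheta)\,\Phi}{4bA},\qquad\dot\vartheta=\Omega A-\frac{\Omega\operatorname{cl}(\vartheta)\,\Phi}{4bA^2}. \tag{20}
$$
On $\mathcal G$, equation (19) gives $\Phi=O(R)$ as long as $A\in[R/2,3R]$, and we may take $\vartheta_0=O(R^{-5/4})$. Hence, on $\mathcal G$ and for all $x$ simultaneously,
$$
A=x+O(1),\qquad\vartheta_\tau=\Omega x\tau+O(1),\qquad s_l=O(R). \tag{21}
$$

*The mass.* For $E=\frac m2v^2+U(q)+\sum_ls_l^2/(2\kappa_l)$, Itô's formula gives
$$
dE=\sum_l\mu_l(1-s_l^2/\kappa_l)\,d\tau+dM^x, \tag{22}
$$
where $M^x$ is a continuous local martingale with $\langle M^x\rangle_t\le cR^2$ on $\mathcal G$. Put $\mathcal G_x=\mathcal G\cap\{\|M^x\|_{[0,t]}\le R^{7/4}\}$. The exponential martingale inequality gives $\mathbb P(\mathcal G_x^c)\le ce^{-R^{3/2}/c}$.

On $\mathcal G_x$, equation (22) yields $A^4=x^4+O(R^2)$, so $A=x+O(1/R)$. By (20),
$$
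q_\tau=x\operatorname{cl}(\Omega x\tau)+O(1). \tag{23}
$$
Two models with the same sampled law must therefore satisfy $\operatorname{cl}(\Omega xt)-\operatorname{cl}(\widetilde\Omega xt)\to0$ as $x\to\infty$. This difference is almost periodic in $x$, so it vanishes identically. Hence $\Omega$, and with it $m$, is identified.

*The kernel.* By (23), the integral in (19) is $O(1)$. Substituting (19) and (23) in (22) gives, on $\mathcal G_x$,
$$
U(x)-U(q_t)=\frac m2v_t^2+\frac{K(0)}2(x^2+q_t^2)-K(t)xq_t+\sigma tx^2\sum_l\kappa_l\mu_l+O(R^{7/4}). \tag{24}
$$
Define
$$
d_\pm=K(0)\mp K(t)+\sigma t\sum_l\kappa_l\mu_l,\qquad
P_R^\pm(y)=\int_R^{2R}\mathbb P\big(\pm q^x_t>0,\ U(x)-U(q^x_t)\le yx^2\big)\,dx.
$$
The quantities $P_R^\pm(y)$ are determined by the data.

Suppose first that $y<d_\pm$. On $\mathcal G_x$, the event in the integrand forces $q_t=\pm x+O(1)$. For large $R$ this contradicts (24). Hence $P_R^\pm(y)\le cRe^{-R^{3/2}/c}$.

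Suppose next that $y>d_\pm$. On $\mathcal G$, the phase $\vartheta_t$ is continuous in $x$. By (21), there is $x^*\in[5R/4,7R/4]$ at which $v_t=0$ and $q_t=\pm A_t$.

Since $U''=O(R^2)$ along the paths, Gronwall's lemma in the norm $R|q|+|v|+\sum_l|s_l|$ shows that the solution is $e^{cR}$-Lipschitz in $x$. Thus $|v_t|\le1$ and $q_t=\pm x+O(1)$ on an interval of length $e^{-cR}$ around $x^*$. For such $x$, equation (24) shows that the event in the integrand holds on $\mathcal G_x$. Fubini's theorem gives
$$
P_R^\pm(y)\ge\tfrac12e^{-cR}-cRe^{-R^{3/2}/c}.
$$

Consequently, $R^{-1}\log P_R^\pm(y)$ tends to $-\infty$ for $y<d_\pm$, and is bounded below for $y>d_\pm$. The thresholds $d_\pm$ are therefore identified, and so is $K(N\Delta)=(d_--d_+)/2$. A finite sum of real exponentials is determined by its values at $N\Delta$, $N\ge1$. ∎
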